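\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{A Randomized Newton Method for Isotropic Total Variation and Bounded-Degree Planar Convex Optimization in $N^{35/24+o(1)}$ Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case cost of minimizing a sum of $N$ nonsmooth convex terms over a box to high accuracy. Each term is bounded, depends on a bounded number of variables, and is accessed through its values. When the terms interact locally on a square grid or a planar graph of bounded degree, we give a randomized algorithm that finds an $\epsilon$-minimizer in $N^{35/24+o(1)}\log^{O(1)}(1/\epsilon)$ arithmetic operations. The class includes isotropic $\ell^1$-TV and Rudin--Osher--Fatemi denoising, and bounded-degree planar linear programs with bounded variables, solved to $\epsilon$-feasibility. To our knowledge, the best previous exponent for these problems was $3/2$. On three-dimensional grids the exponent decreases from $11/6$ to $259/144$.

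The exponent $3/2$ is what the standard analysis of interior point methods would give even with a linear-time solver for the Newton system. We go below it by eliminating the interiors of small patches and smoothing the remaining dual problem by a logarithmic Laplace transform. In the planar case this leaves only $N^{11/24}$ global Newton steps, up to logarithmic factors, each of almost linear amortized cost. The result is asymptotic: it uses log-concave sampling and fast matrix multiplication.
\end{abstract}

\section{Introduction}
We consider the nonsmooth convex problem
\begin{equation}\label{P}
\min_{u\in[0,1]^n} F(u):=\sum_{i=1}^N f_i(u_{S_i}). \tag{$\mathcal P$}
\end{equation}
Each $f_i\colon[0,1]^{S_i}\to[0,1]$ is continuous and convex, each set $S_i$ contains at most $K$ variables for a fixed constant $K$, and every variable occurs in some term. The guiding example is isotropic $\ell^1$-TV denoising of an image $y$ with $N$ pixels,
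\begin{equation}\label{tv}
\min_u\ \alpha\|u-y\|_1+\|\nabla u\|_{2,1},
\end{equation}
where $\nabla$ is the forward difference operator and $\|\cdot\|_{2,1}$ sums the Euclidean norms over the pixels.

Takeuchi \cite{Tak} treats problems of the form $f(x)+\phi(Ex)$, with \eqref{tv} as the worked example, by the proximal method of multipliers. Following Fortin \cite{For}, an auxiliary variable is eliminated to obtain a differentiable Lagrangian, and a Newton method solves the subproblems. That paper proves convergence and leaves two issues open: how to solve the large Newton systems efficiently, and how to choose the parameters. Behind both lies the question of how much work an accurate solution requires in total. Newton methods for total variation continue to be developed (see, e.g., \cite{BK}), but a local convergence rate does not answer this question.

\medskip\noindent
\textbf{The exponent $3/2$}

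We are interested in bounds that are polynomial in $\log(1/\epsilon)$. Anisotropic total variation reduces to maximum flow \cite{CD}. For the isotropic model, the fast method of Chin, M\k{a}dry, Miller and Peng \cite{CMMP} has a cost polynomial in $1/\epsilon$. Kyng and Zhang \cite{KZ} showed that, on general graphs, the matrices arising in interior point methods for this model are as hard as arbitrary linear systems.

On a grid, Goldfarb and Yin \cite{GY} combined an interior point method with nested dissection \cite{LRT}, which gives the exponent $2$. Dong, Goranci, Li, Sachdeva and Ye \cite{DGLSY} solve linear programs with separators of size $O(N^\beta)$ in $N+N^{1/2+2\beta}$ operations, up to logarithmic factors. With the polyhedral approximation of the second-order cone \cite{BN}, this gives the exponent $3/2$ for \eqref{tv}. It is the best bound that we know.

This exponent is a natural obstacle. The logarithmic barrier leads to a bound of about $\sqrt N$ Newton steps, so even a linear-time solver for each Newton system would only give $N^{3/2}$.

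\medskip\noindent
\textbf{Contributions}

We obtain a smaller exponent by reducing the number of global Newton steps.
\begin{enumerate}
\item For problems \eqref{P} that are $\beta$-separable in the sense of Definition~\ref{def:sep}, with $1/2\le\beta<1$, we give a randomized algorithm whose arithmetic cost has the exponent
\begin{equation}\label{exponent}
e(\beta)=\frac12+2\beta-\frac{(1-\beta)(4\beta-1)}{24\beta}
\end{equation}
(Theorem~\ref{thm:main}). Square grids and planar graphs of bounded degree have $\beta=1/2$ and $e=35/24<1.459$. Cubic grids have $\beta=2/3$ and $e=259/144<1.799$. We assume no smoothness, strong convexity, uniqueness of the solution or error bound.
\item The method has an explicit parameter rule. In the planar case it takes $N^{11/24}$ global Newton steps up to logarithmic factors. The amortized cost of a step, including all work inside the patches, is almost linear in $N$.
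\item We apply the result to total variation denoising, and to $\epsilon$-feasible solutions of bounded-degree planar linear programs and multicommodity flow problems (Corollaries~\ref{cor:tv} and~\ref{cor:lp}).
\end{enumerate}

The idea is to apply the elimination of variables to whole patches. A $b\times b$ patch has $b^2$ terms, and it contributes about $b^2$ to the parameter of the usual barrier. The rest of the problem sees only the optimal value of the patch, which is a convex function of $O(b)$ boundary variables. The entropic barrier of this function has parameter $O(b)$, so the number of Newton steps falls by the factor $\sqrt b$. The derivatives of this barrier are expensive, but rough estimates suffice, and an average patch needs only about $\sqrt b$ estimates during the entire run. We balance the two costs by taking $b$ of order $N^{1/12}$.

The individual tools are known. The entropic barrier is due to Bubeck and Eldan \cite{BE}. Interior point methods that evaluate it by sampling appear in \cite{AH,BdK}. Barrier smoothing in dual decomposition is studied in \cite{NS}, and sampling is used in \cite{DJLPY} to reduce the number of oracle calls for decomposable problems. The exponential potential and the dyadic update schedule in section~\ref{sec:newton} are adapted from robust interior point methods \cite{CLS,LSZ,DLY}. Maintaining a nested dissection under low-rank changes follows \cite{DGLSY}, which is the closest earlier work. What is new is the use of the entropic barrier on eliminated patches to lower the total cost. Our algorithm is different from the proximal method of \cite{Tak}, and we claim no complexity bound for that method.

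Section 2 collects definitions and quoted results. Section 3 gives the outer iteration and the main theorem. Section 4 analyzes the inner Newton method and treats the applications. The Appendix contains the background on sampling and on planar graphs.

\section{Preliminaries}
For a positive definite matrix $C$ we write $\|v\|_C=(v,Cv)^{1/2}$. The vector of ones is $\one$. We work in the real arithmetic model. An arithmetic operation, a comparison, a square root, an exponential, a logarithm, a uniform random number and an evaluation of one $f_i$ each have unit cost.

The accuracy $\epsilon$ and the failure probability $p$ lie in $(0,1/2)$. Constants may depend on $K$ and $\beta$, and $\Ot$ also hides a fixed power of $\log(N/(\epsilon p))$. An exponent $o(1)$ may be replaced by any fixed positive number.

\subsection{Separable problems and elimination of patches}
For a set $I$ of terms, let $\partial I$ be the set of variables that occur both in a term of $I$ and in a term outside $I$. A \emph{dyadic interval} is a set $\{k2^\ell+1,\dots,(k+1)2^\ell\}$ with integers $k,\ell\ge0$.

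\begin{definition}\label{def:sep}
Problem \eqref{P} is \emph{$\beta$-separable} if $N$ is a power of two and the terms are numbered so that $|\partial I|\le K|I|^\beta$ for every dyadic interval $I\subset\{1,\dots,N\}$.
\end{definition}

Zero terms without variables may be added to reach a power of two. Suitable numberings are constructed for grids in section~\ref{sec:impl} and for planar graphs in Appendix B.

Fix a power of two $r\le N$. The $M=N/r$ dyadic intervals $I_1,\dots,I_M$ of length $r$ are called \emph{patches}. Each has at most $b:=\lceil Kr^\beta\rceil$ boundary variables. For $z\in[0,1]^{\partial I_j}$ define
\begin{equation}\label{patch}
\phi_j(z)=\min\Big\{\sum_{i\in I_j}f_i(u_{S_i})\ \Big|\ u\in[0,1]^n,\ u_{\partial I_j}=z\Big\}.
\end{equation}
This function is convex and continuous, with values in $[0,r]$. Fixing variables can only shrink boundaries. Hence, if \eqref{P} is $\beta$-separable, then the \emph{patch problem} \eqref{patch} is a $\beta$-separable problem with $r$ terms and the same constant $K$.

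Let $B=\bigcup_j\partial I_j$, and let $E_j\colon\R^B\to\R^{\partial I_j}$ be the restriction. Write $Ex=(E_jx)_j$ and $\phi(z)=\sum_j\phi_j(z_j)$. A variable outside $B$ belongs to only one patch, so
\begin{equation}\label{reduced}
\min F=\min_{x\in[0,1]^B}\phi(Ex).
\end{equation}
For a patch with empty boundary, all vectors and matrices below are empty and all norms are zero.

\subsection{Log-concave distributions}
Let $U\colon[0,1]^d\to\R$ be convex and continuous. Let $\pi_U$ be the distribution on the cube with density proportional to $e^{-U}$. Its mean is $m(U)$ and its covariance matrix is $C(U)\succ0$. We use the following known facts.

\smallskip\noindent
\textbf{Energy} \cite{FMW}. If $Z\sim\pi_U$, then $\mathbb E\,U(Z)\le\min U+d$ and $\operatorname{Var}U(Z)\le d$.

\smallskip\noindent
\textbf{Half-lines} \cite[Sect.~5]{LV07}. Linear images of log-concave random vectors are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\mathbb P(X\ge0)\ge1/e$.

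\smallskip\noindent
\textbf{Tilting.} Let a log-concave density have mean $m$ and covariance $C$, and let $\sigma=\|v\|_C<1$. Multiply the density by $e^{(v,\cdot)}$ and normalize. The new mean $m'$ and covariance $C'$ satisfy
\begin{equation}\label{tilt}
(1-\sigma)^2C\preceq C'\preceq(1-\sigma)^{-2}C,\qquad
\|m'-m-Cv\|_{C^{-1}}\le\frac{\sigma^2}{1-\sigma}.
\end{equation}
In particular, $\|m'-m\|_{C^{-1}}\le\sigma/(1-\sigma)$. Indeed, a centered real log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ \cite{BE}, so the logarithmic Laplace transform is self-concordant. The first part of \eqref{tilt} is the Hessian estimate for such functions \cite[Thm.~2.1.1]{NN}. The second follows by integrating it along the segment from $0$ to $v$.

\begin{lemma}\label{lem:near}
If $\|z-m(U)\|_{C(U)^{-1}}\le1/10$, then $z\in[0,1]^d$ and $U(z)\le\min U+4d$.
\end{lemma}
\begin{proof}
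The set $A=\{z'\in[0,1]^d\mid U(z')\le\min U+4d\}$ is compact and convex. By Markov's inequality, $\pi_U(A)\ge3/4$. Suppose that $z\notin A$. Then there is a vector $v$ with $\|v\|_{C(U)}=1$ and $(v,z')<(v,z)$ for all $z'\in A$. Put $X=(v,Z-m(U))$ with $Z\sim\pi_U$. Since $(v,z-m(U))\le1/10$, the event $X\ge1/10$ implies $Z\notin A$. This event has probability at least $1/e-1/10>1/4$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $h>0$, $h\sqrt{d+1}\le\sigma<1$ and $U'=(1+h)U$. For every $z\in\R^d$,
\[
\|m(U')-z\|_{C(U')^{-1}}\le\frac1{1-\sigma}\Big(\|m(U)-z\|_{C(U)^{-1}}+\frac{\sigma}{1-\sigma}\Big).
\]
\end{lemma}
\begin{proof}
Let $(Z,Y)$ have density proportional to $e^{-y}$ on the epigraph of $U$. This density is log-concave. Moreover, $Z\sim\pi_U$, and $Y-U(Z)$ is a standard exponential variable independent of $Z$. Thus $\operatorname{Var}Y\le d+1$.

Tilting by $e^{-hy}$ changes the law of $Z$ to $\pi_{U'}$, and the tilting vector has norm at most $\sigma$. Apply \eqref{tilt} and restrict it to linear functions of $Z$. This gives $C(U')\succeq(1-\sigma)^2C(U)$ and $\|m(U')-m(U)\|_{C(U)^{-1}}\le\sigma/(1-\sigma)$. The triangle inequality finishes the proof.
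\end{proof}

\subsection{Estimation of moments}
A pair $(\bar m,\bar C)$ is a \emph{$\delta$-estimate} for $U$ if
\[
\|\bar m-m(U)\|_{C(U)^{-1}}\le\delta,\qquad(1-\delta)C(U)\preceq\bar C\preceq(1+\delta)C(U).
\]
We quote the following consequence of the algorithms for rounding and sampling log-concave distributions. Appendix A lists its ingredients.

\begin{proposition}[\cite{LV06,KV}]\label{prop:sample}
Let $\max U-\min U\le R$ with $R\ge2$, and let $\delta,p'\in(0,1/2)$. A randomized algorithm returns a $\delta$-estimate for $U$ with probability at least $1-p'$. It uses
\[
Q=d^4\big(\delta^{-1}\log(dR/p')\big)^{O(1)}
\]
values of $U$, each with absolute accuracy $(\delta p'/(dR))^{O(1)}$, and $O(d^2Q)$ further operations.
\end{proposition}

We also use the fact that a bounded convex function on $[0,1]^d$ can be minimized from approximate values with $d^2$ evaluations and $d^3$ operations. Here we omit factors that are polylogarithmic in the dimension, the range, the inverse accuracy and the inverse failure probability \cite{LSV}.

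\subsection{Matrix multiplication}
Let $\omega(t)$ be the exponent for multiplying matrices whose three dimensions are $\nu,\nu,\nu^t$, in any order. The function $\omega$ is convex \cite{LR}, with $\omega(t)=2$ for $t\le1/4$ \cite{LG12} and $\omega(1)<19/8$ \cite{LG14}. For $1\le k\le\nu$, a product with dimensions $\nu,\nu,k$ therefore costs at most
\begin{equation}\label{mm}
\nu^{o(1)}\big(\nu^2+\nu^{15/8}\sqrt k\big)
\end{equation}
operations, up to a constant factor. The same bound covers the inversion of a nonsingular $k\times k$ matrix.

\section{The patchwise multiplier method}
For a parameter $c>0$ and a multiplier $\lambda=(\lambda_j)_j$ with $\lambda_j\in\R^{\partial I_j}$, put
\[
U_j(z)=c\,\phi_j(z)-(\lambda_j,z),\qquad
\psi_c(\lambda)=\sum_{j=1}^M\log\int_{[0,1]^{\partial I_j}}e^{-U_j(z)}\,dz .
\]
The function $\psi_c$ takes the place of the Moreau envelope in Fortin's Lagrangian: $c^{-1}\psi_c(c\,\cdot)$ is a smooth approximation of the conjugate of $\phi$. The gradient of $\psi_c$ has the blocks $m_j=m(U_j)$. Its Hessian is block diagonal, with blocks $C_j=C(U_j)$.

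The subproblem is to minimize $\psi_c$ subject to $E^\top\lambda=0$. Its optimality system is
\begin{equation}\label{opt}
E^\top\lambda=0,\qquad m_j=E_jx\quad(j=1,\dots,M).
\end{equation}
We keep the first equation exact and measure the error in the others by
\[
\rho_j=m_j-E_jx,\qquad\gamma_j=\|\rho_j\|_{C_j^{-1}}.
\]
A triple $(x,\lambda,c)$ is \emph{$\theta$-centered} if $E^\top\lambda=0$ and $\max_j\gamma_j\le\theta$. From now on, $\tau=10^{-3}$.

\begin{algorithm}[h]
\caption{The patchwise multiplier method}\label{alg:1}
\begin{algorithmic}[1]
\STATE Choose the patch size $r$. Set $h=\tau/(2\sqrt{b+1})$, $c=\tau/N$, $\lambda=0$ and $x=\frac12\one$.
\STATE Update $(x,\lambda)$ by Algorithm~\ref{alg:2}, with $c$ fixed.
\STATE If $c<8Mb/\epsilon$, multiply both $c$ and $\lambda$ by $1+h$ and go to Step 2.
\STATE Solve each patch problem \eqref{patch} with $z=E_jx$ to accuracy $\epsilon/(2M)$. Return the point $u$ formed from $x$ and these solutions.
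\end{algorithmic}
\end{algorithm}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $K$ and $\beta\in[1/2,1)$, and let \eqref{P} be $\beta$-separable. Let $r$ be the largest power of two not exceeding $N^{(4\beta-1)/(12\beta)}$. Run Algorithm~\ref{alg:1} with patch size $r$, and solve every patch problem by Algorithm~\ref{alg:1} with patch size $1$. With probability at least $1-p$, the output $u\in[0,1]^n$ satisfies $F(u)\le\min F+\epsilon$. The total number of operations is
\[
\Ot\big(N^{e(\beta)+o(1)}\big),
\]
where $e(\beta)$ is given by \eqref{exponent}. The number of Newton steps outside the patch problems is $\Ot(N^{e(\beta)-2\beta})$.
\end{theorem}

The proof uses two facts about centered triples, together with the analysis of Algorithm~\ref{alg:2} in Theorem~\ref{thm:newton}. The first fact bounds the objective gap and the multiplier.

\begin{proposition}\label{prop:gap}
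If $(x,\lambda,c)$ is $\frac1{10}$-centered, then $x\in[0,1]^B$ and
\[
\phi(Ex)\le\min F+\frac{4Mb}{c},\qquad\|\lambda\|_1\le2cN+8Mb .
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:near} to $U_j$ and $z=E_jx$ for every $j$. This shows that $x\in[0,1]^B$. Since $E^\top\lambda=0$, it also gives
\begin{equation}\label{gap}
0\le c\,\phi(Ex)=\sum_jU_j(E_jx)\le\sum_j\min U_j+4Mb .
\end{equation}
For a minimizer $x^*$ of \eqref{reduced}, we have $\sum_j\min U_j\le\sum_jU_j(E_jx^*)=c\min F$. This proves the first estimate.

For the second, evaluate $U_j$ at $\frac12(\one+\operatorname{sign}\lambda_j)$. Since $(\lambda,E\one)=0$, we obtain $\sum_j\min U_j\le cN-\frac12\|\lambda\|_1$. Insert this in \eqref{gap}.
\end{proof}

The second fact says that Algorithm~\ref{alg:2} always receives a good starting point.

\begin{lemma}\label{lem:outer}
The initial triple of Algorithm~\ref{alg:1} is $3\tau$-centered. If $(x,\lambda,c)$ is $2.01\tau$-centered, then $(x,(1+h)\lambda,(1+h)c)$ is $3\tau$-centered.
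\end{lemma}
\begin{proof}
Initially $0\le U_j\le\tau$, so the density of $\pi_{U_j}$ lies between $e^{-\tau}$ and $e^\tau$. The uniform distribution has mean $\frac12\one$ and covariance $\Id/12$. Hence $C_j\succeq e^{-\tau}\Id/12$ and
\[
|(v,m_j-\tfrac12\one)|\le(e^\tau-1)\|v\|/\sqrt{12}\quad\text{for all }v .
\]
Thus $\gamma_j\le e^{\tau/2}(e^\tau-1)\le3\tau$.

Step 3 replaces each $U_j$ by $(1+h)U_j$. The second assertion is therefore Lemma~\ref{lem:scale} with $\sigma=\tau/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyze Algorithm~\ref{alg:1} for an arbitrary patch size $r\le N^{1/4}$, assuming that all randomized subroutines succeed.

By Lemma~\ref{lem:outer} and Theorem~\ref{thm:newton}~(i), every call of Algorithm~\ref{alg:2} starts $3\tau$-centered, stays $4\tau$-centered and ends $2.01\tau$-centered. The number of calls is $O(h^{-1}\log(NMb/\epsilon))=\Ot(\sqrt b)$. At the end $c\ge8Mb/\epsilon$, so Proposition~\ref{prop:gap} gives $\phi(Ex)\le\min F+\epsilon/2$. Step 4 adds at most $\epsilon/2$, and the output has the required accuracy.

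By Theorem~\ref{thm:newton}, the whole run takes $\Ot(\sqrt{Mb})$ Newton steps and computes $\Ot(M\sqrt b)$ moment estimates, with $1/\delta=O(\log 2M)$. Throughout the run $c\le16Mb/\epsilon$. By Proposition~\ref{prop:gap},
\[
\max U_j-\min U_j\le cr+\|\lambda\|_1\le(N/\epsilon)^{O(1)}.
\]
Let $T$ be the cost of solving one patch problem with accuracy and failure probability $(\epsilon p/N)^{O(1)}$. Such a solution supplies one value of $U_j$. By Proposition~\ref{prop:sample}, one estimate costs $\Ot(b^4(T+b^2))$. Adding the work counted in Theorem~\ref{thm:newton}~(iii), we obtain the total
\begin{equation}\label{cost}
\Ot\Big(\sqrt{Mb}\;N^{2\beta+o(1)}+Mb^{9/2}(T+b^2)\Big).
\end{equation}
This also covers Step 4.

Next we account for failures. Up to the first failure, every subroutine is called with valid input. Each call can be given a conditional failure probability of at most $p$ divided by a bound on the number of calls. This changes only logarithmic factors, and the probability that any call fails is then at most $p$. A run that exceeds the bounds above is stopped.

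Now take $r=1$. A patch problem has at most $K$ variables, so $T=\Ot(1)$ by \cite{LSV}. By \eqref{cost}, every $\beta$-separable problem with $N$ terms can be solved in $\Ot(N^{1/2+2\beta+o(1)})$ operations.

Finally, use this algorithm for the patch problems of size $r$. Then $T=\Ot(r^{1/2+2\beta+o(1)})$. With $M=N/r$ and $b=O(r^\beta)$, the bound \eqref{cost} becomes
\[
N^{o(1)}\,\Ot\Big(N^{1/2+2\beta}\,r^{-(1-\beta)/2}+N\,r^{(13\beta-1)/2}\Big).
\]
The two terms agree when $r^{6\beta}=N^{2\beta-1/2}$. Up to a factor of two, this is the value of $r$ in the theorem. It is admissible because $(4\beta-1)/(12\beta)<1/4$. Both terms are then of order $N^{e(\beta)}$, and $\sqrt{Mb}=O(N^{e(\beta)-2\beta})$.
\end{proof}

\begin{remark}
Faster sampling improves the exponent. If $d^4$ in Proposition~\ref{prop:sample} is replaced by $d^t$ with $2\le t\le4$, the same calculation gives the planar exponent $3/2-1/(4t+8)$.
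\end{remark}

\section{Newton method for the subproblem}\label{sec:newton}
We now solve \eqref{opt} approximately for fixed $c$. Estimating all moments at every step would be too expensive. Each patch therefore stores a pair $(\bar m_j,\bar C_j)$ and keeps it until its multiplier has moved far enough. To \emph{refresh} patch $j$ is to replace this pair by a $\delta$-estimate for the current $U_j$ and to compute $\bar C_j^{-1}$. The parameters are
\begin{equation}\label{param}
\kappa=\frac{\log(2M)}{\tau},\qquad\delta=\frac{10^{-3}}{\kappa},\qquad\eta=\delta^2 .
\end{equation}
Note that $e^{\kappa\tau}=2M$ and $\delta<1.5\cdot10^{-6}$.

\begin{algorithm}[h]
\caption{Newton method with delayed moment estimates}\label{alg:2}
\begin{algorithmic}[1]
\STATE Input: $(x,\lambda,c)$. Set $s=0$ and refresh every patch.
\STATE Compute $\bar\rho_j=\bar m_j-E_jx$ and $\bar\gamma_j=\|\bar\rho_j\|_{\bar C_j^{-1}}$. If $\max_j\bar\gamma_j\le2\tau$, stop.
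\STATE Set $\bar a_j=e^{\kappa\bar\gamma_j}$ if $\bar\gamma_j\ge\tau$, and $\bar a_j=0$ otherwise. Set $w_j=\eta\,\bar a_j/\|\bar a\|$ and $g_j=-w_j\bar\rho_j/\bar\gamma_j$, with $g_j=0$ if $w_j=0$.
\STATE Solve the Newton system
\begin{equation}\label{newton}
\bar C_j\Delta\lambda_j-E_j\Delta x=g_j\quad(j=1,\dots,M),\qquad E^\top\Delta\lambda=0 .
\end{equation}
Record $\sigma_{j,s}=\|\Delta\lambda_j\|_{\bar C_j}$, and add $(\Delta x,\Delta\lambda)$ to $(x,\lambda)$.
\STATE Increase $s$ by one, and let $\ell(s)$ be the largest power of two dividing $s$. Refresh every patch $j$ with
\begin{equation}\label{test}
\sum_{s-\ell(s)\le s'<s}\sigma_{j,s'}>\eta ,
\end{equation}
and go to Step 2.
\end{algorithmic}
\end{algorithm}

System \eqref{newton} is equivalent to
\begin{equation}\label{normal}
H\Delta x=-\sum_jE_j^\top\bar C_j^{-1}g_j,\qquad
\Delta\lambda_j=\bar C_j^{-1}(g_j+E_j\Delta x),\qquad
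H:=\sum_jE_j^\top\bar C_j^{-1}E_j .
\end{equation}
Since $E$ is injective, $H$ is positive definite and the solution is unique.

\begin{theorem}\label{thm:newton}
Suppose that the input of Algorithm~\ref{alg:2} is $3\tau$-centered and that every refresh returns a $\delta$-estimate. Let $q_s$ be the number of patches refreshed at time $s$.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item Every iterate is $4\tau$-centered. The algorithm stops after at most $\sqrt M/\eta=\Ot(\sqrt M)$ steps, at a $2.01\tau$-centered triple.
\item $\sum_sq_s=\Ot(M)$ and $\sum_s\sqrt{q_s}=\Ot(\sqrt M)$.
\item If \eqref{P} is $\beta$-separable with $1/2\le\beta<1$, and $r\le N^{1/4}$, then all work other than the refreshes takes $\Ot(\sqrt M\,N^{2\beta+o(1)})$ operations.
\end{enumerate}
\end{theorem}

\begin{remark}
The analysis is deterministic once the estimates are valid. Their errors need not be independent or unbiased. The proof that an iterate is $4\tau$-centered uses only the refreshes made before that iterate was computed, as required in the proof of Theorem~\ref{thm:main}.
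\end{remark}

\subsection{Convergence and cost of the Newton method}
Take the inner product of the $j$-th equation in \eqref{newton} with $\Delta\lambda_j$ and sum over $j$. The terms with $\Delta x$ cancel. Since $\|g_j\|_{\bar C_j^{-1}}=w_j$, we obtain $\sum_j\sigma_{j,s}^2\le\sum_j\sigma_{j,s}w_j$. As $\|w\|=\eta$, it follows that
\begin{equation}\label{short}
\sum_j\sigma_{j,s}^2\le\eta^2\qquad\text{for every }s.
\end{equation}

\subsubsection{The proof of Theorem~\ref{thm:newton} (i)}
We first show that the stored moments remain accurate.

\begin{lemma}\label{lem:stale}
Consider Step 2 at a time $s\le\sqrt M/\eta$. For every $j$ we have $\|\bar m_j-m_j\|_{C_j^{-1}}\le3\delta$. For every $v\ne0$, the ratios $\|v\|_{\bar C_j}/\|v\|_{C_j}$ and $\|v\|_{\bar C_j^{-1}}/\|v\|_{C_j^{-1}}$ lie in $[1-2\delta,1+2\delta]$.
\end{lemma}
\begin{proof}
Let $0=s_0<s_1<\dots<s_k=s$ be the partial sums of the binary expansion of $s$, beginning with the largest digit. Then $s_i-s_{i-1}=\ell(s_i)$. By \eqref{param},
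\[
k\le1+\log_2(\sqrt M/\delta^2)\le1/\delta .
\]
Let $s_i$ be the last of these times at which patch $j$ was refreshed. It exists because $s_0=0$. The test \eqref{test} did not hold at $s_{i+1},\dots,s_k$, so
\[
\sum_{s_i\le s'<s}\sigma_{j,s'}\le k\eta\le\delta .
\]
The most recent refresh of patch $j$ took place at time $s_i$ or later. Let $\lambda_j^0,m_j^0,C_j^0$ be the multiplier and the true moments at that time. The matrix $\bar C_j$ has not changed since then. Thus $\|\lambda_j-\lambda_j^0\|_{\bar C_j}\le\delta$, and
\[
\sigma:=\|\lambda_j-\lambda_j^0\|_{C_j^0}\le\delta/\sqrt{1-\delta}\le1.01\delta .
\]
By \eqref{tilt} and the definition of a $\delta$-estimate,
\[
(1-\delta)(1-\sigma)^2C_j\preceq\bar C_j\preceq\frac{1+\delta}{(1-\sigma)^2}\,C_j,\qquad
\|\bar m_j-m_j\|_{C_j^{-1}}\le\frac1{1-\sigma}\Big(\delta+\frac\sigma{1-\sigma}\Big).
\]
These inequalities imply the assertions.
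\end{proof}

The next lemma describes one step. We drop the time index and mark the new values by a superscript $+$.

\begin{lemma}\label{lem:step}
Suppose that $s\le\sqrt M/\eta$ and that the current triple is $4\tau$-centered. Then $|\bar\gamma_j-\gamma_j|\le4\delta$ for all $j$. If a step is taken, then
\begin{equation}\label{onestep}
\gamma_j^+\le\gamma_j-0.98\,w_j+0.01\,\sigma_j\qquad(j=1,\dots,M).
\end{equation}
\end{lemma}
\begin{proof}
Write $|\cdot|$ for the norm $\|\cdot\|_{C_j^{-1}}$ of a vector. Lemma~\ref{lem:stale} gives $|\bar\rho_j-\rho_j|\le3\delta$. Hence $\bar\gamma_j$ and $\gamma_j$ differ by at most $3\delta+2\delta(4\tau+3\delta)\le4\delta$.

By \eqref{newton},
\[
\rho_j^+=(\rho_j+g_j)+(m_j^+-m_j-C_j\Delta\lambda_j)+(C_j-\bar C_j)\Delta\lambda_j .
\]
Lemma~\ref{lem:stale} gives $\|\Delta\lambda_j\|_{C_j}\le1.01\sigma_j$. The second summand therefore has norm at most $2\sigma_j^2$, by \eqref{tilt}. The third has norm at most $5\delta\sigma_j$, again by Lemma~\ref{lem:stale}. Since $\sigma_j\le\delta^2$, these two summands contribute at most $6\delta\sigma_j$.

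For the first summand, suppose that $w_j>0$. Then $\bar\gamma_j\ge\tau>w_j$, and
\[
|\rho_j+g_j|\le\Big(1-\frac{w_j}{\bar\gamma_j}\Big)\gamma_j+\frac{3\delta w_j}{\bar\gamma_j}
\le\gamma_j-\Big(1-\frac{7\delta}{\tau}\Big)w_j\le\gamma_j-0.98\,w_j .
\]
The final bound also holds if $w_j=0$.

By \eqref{tilt}, passing from $C_j$ to $C_j^+$ increases the norm by a factor of at most $1+2\sigma_j$. Therefore
\[
\gamma_j^+\le(1+2\sigma_j)(\gamma_j-0.98\,w_j+6\delta\sigma_j)\le\gamma_j-0.98\,w_j+(8\tau+7\delta)\sigma_j ,
\]
which implies \eqref{onestep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton} (i)]
System \eqref{newton} preserves $E^\top\lambda=0$. Put $a_j=e^{\kappa\gamma_j}$ and $\Phi=\sum_ja_j$. On entry,
\[
\Phi\le Me^{3\kappa\tau}\le e^{4\kappa\tau}.
\]
As long as $\Phi$ does not increase, the iterates are thus $4\tau$-centered.

Consider a step from a $4\tau$-centered triple at a time $s\le\sqrt M/\eta$. Both $\kappa w_j$ and $\kappa\sigma_j$ are at most $10^{-3}$. Exponentiating \eqref{onestep} gives
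\begin{equation}\label{pot}
\Phi^+\le\Phi-0.9\,\kappa\sum_ja_jw_j+0.02\,\kappa\sum_ja_j\sigma_j .
\end{equation}
By Lemma~\ref{lem:step}, the ratio of $a_j$ to $e^{\kappa\bar\gamma_j}$ lies between $e^{-0.004}$ and $e^{0.004}$. Consequently,
\[
\sum_ja_jw_j\ge0.99\,\eta\|\bar a\|,\qquad\|a\|^2\le1.01\big(\|\bar a\|^2+Me^{2\kappa\tau}\big).
\]
The algorithm has not stopped, so $\|\bar a\|^2\ge e^{4\kappa\tau}=4M^2e^{2\kappa\tau}$. Hence $\|a\|\le1.2\|\bar a\|$. By \eqref{short}, $\sum_ja_j\sigma_j\le\eta\|a\|$. Inserting these bounds in \eqref{pot} and using $\Phi\le\sqrt M\|a\|$, we obtain
\[
\Phi^+\le\Phi-\frac{\kappa\eta}2\|a\|\le\Big(1-\frac{\kappa\eta}{2\sqrt M}\Big)\Phi .
\]
By induction, this holds for every step with $s\le\sqrt M/\eta$. Since $\Phi\ge M$ always, at most $6\tau\sqrt M/\eta$ such steps are possible, and so the algorithm stops. At that point $\gamma_j\le2\tau+4\delta\le2.01\tau$.
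\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:newton} (ii)}
\begin{proof}
We have $q_0=M$. For $s\ge1$, consider the vector whose $j$-th entry is the left-hand side of \eqref{test}. By \eqref{short} and the triangle inequality, its Euclidean norm is at most $\ell(s)\eta$. Each refreshed patch gives an entry larger than $\eta$, so $q_s\le\ell(s)^2$.

Let $\bar s=\sqrt M/\eta$. A given power of two $\ell$ equals $\ell(s)$ for at most $\bar s/\ell$ times $s\le\bar s$. Summing over these powers gives
\[
\sum_{s\ge1}q_s\le2\bar s^{\,2}=\Ot(M),\qquad
\sum_{s\ge1}\sqrt{q_s}\le\bar s\,(1+\log_2\bar s)=\Ot(\sqrt M).\qedhere
\]
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:newton} (iii)}
We maintain a nested dissection of $H$. The cost of an update grows only like the square root of the number of changed patches, which matches the second bound in (ii).

\begin{proposition}\label{prop:nd}
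Under the assumptions of Theorem~\ref{thm:newton}~(iii), there is a representation of $H$ with the following costs:
\begin{enumerate}\renewcommand{\labelenumi}{(\alph{enumi})}
\item $\Ot(\sqrt M\,N^{2\beta})$ operations to construct it;
\item $\Ot(N^{2\beta})$ operations to solve a linear system with matrix $H$;
\item $\Ot(\sqrt q\,N^{2\beta+o(1)})$ operations to update it when $q\ge1$ of the matrices $\bar C_j^{-1}$ are replaced by other positive definite matrices.
\end{enumerate}
\end{proposition}
\begin{proof}
For each dyadic interval $I$ with $|I|\ge r$ we define a positive definite matrix $\Sigma_I$ indexed by $\partial I$. For a patch, put $\Sigma_{I_j}=\bar C_j^{-1}$. If $I$ has the halves $I'$ and $I''$, extend $\Sigma_{I'}$ and $\Sigma_{I''}$ by zeros to the index set $\Gamma=\partial I'\cup\partial I''$, and let $A$ be their sum. The matrix $A$ is positive definite, and its order is at most $\nu_I:=\lceil2K|I|^\beta\rceil$.

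The set $\Gamma$ contains $P=\partial I$. Put $D=\Gamma\setminus P$ and
\[
\Sigma_I=A_{PP}-A_{PD}A_{DD}^{-1}A_{DP}.
\]
We store $A$, $A_{DD}^{-1}$ and $\Sigma_I$. This is block Gaussian elimination of $H$. Each variable of $B$ is eliminated at the smallest dyadic interval that contains all of its terms. There are $O(\log 2N)$ possible lengths $L$, and $N/L$ intervals of each length.

(a) The index sets are found in $\Ot(N)$ operations. The matrices of the intervals of length $L$ cost $O((N/L)L^{19\beta/8})=O(N^{19\beta/8})$. This is $O(\sqrt M\,N^{2\beta})$, because $M\ge N^{3/4}$.

(b) Forward and backward substitution use a bounded number of matrix-vector products for each interval. The intervals of length $L$ cost $O((N/L)L^{2\beta})=O(N^{2\beta})$, because $\beta\ge1/2$.

(c) Let $k_I$ be $b$ times the number of changed patches in $I$. Working upward, we express the change in $\Sigma_I$ as a product $XY^\top$ whose factors have at most $\min(k_I,\nu_I)$ columns. For a changed patch, take $X$ to be the difference of the two matrices and $Y=\Id$.

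For a longer interval, concatenate the factors of its two halves. This expresses the change in $A$ as $XY^\top$ with at most $\min(k_I,2\nu_I)$ columns. If there are more than $\nu_I$ columns, replace $(X,Y)$ by $(XY^\top,\Id)$. Using the old matrix $A$, put
\[
G=\Id+Y_D^\top A_{DD}^{-1}X_D,\qquad
\widetilde X=X_P-A_{PD}A_{DD}^{-1}X_D,\qquad
\widetilde Y=Y_P-A_{PD}A_{DD}^{-1}Y_D .
\]
The matrix $G$ is invertible, since both the old and the new $A_{DD}$ are. By the Woodbury identity, $A_{DD}^{-1}$ changes by $-A_{DD}^{-1}X_DG^{-1}Y_D^\top A_{DD}^{-1}$.

The matrix $\Sigma_I$ changes by $(\widetilde XG^{-1})\widetilde Y^\top$. To see this, take the Schur complement onto $P$ of
\[
\begin{bmatrix}A&X\\Y^\top&-\Id\end{bmatrix}
\]
in two ways, eliminating first the last block or first the block $D$. The change therefore has the required form.

By \eqref{mm}, the work for $I$ is $N^{o(1)}O(\nu_I^2+\nu_I^{15/8}\sqrt{k_I})$. For each length $L$, the numbers $k_I$ sum to $qb$. By the Cauchy--Schwarz inequality,
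\[
\sum_{|I|=L}\big(\nu_I^2+\nu_I^{15/8}\sqrt{k_I}\big)
=O\Big(N^{2\beta}+L^{15\beta/8}\sqrt{qbN/L}\Big)
=O\big(N^{2\beta}+N^{15\beta/8}\sqrt{qb}\big),
\]
where we used $15\beta/8\ge1/2$. Finally, $r\le N^{1/4}$ gives $\sqrt b=O(N^{\beta/8})$. The last expression is thus $O(\sqrt q\,N^{2\beta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton} (iii)]
Each step solves one system with matrix $H$, by \eqref{normal}. Its other computations cost $O(Mb^2)=O(N^{2\beta})$; the sums in \eqref{test} are differences of stored partial sums. By Proposition~\ref{prop:nd}, the total work is
\[
\Ot\Big(N^{2\beta+o(1)}\sum_{s\ge0}(1+\sqrt{q_s})\Big).
\]
Parts (i) and (ii) bound the sum by $\Ot(\sqrt M)$.
\end{proof}

\subsection{Application of the method}\label{sec:impl}
\subsubsection{Total variation denoising}
Consider a square or cubic grid of dimension $D\in\{2,3\}$. Suppose that there is one term for each pixel, and that this term depends only on pixels within a fixed distance. The distance may be measured periodically.

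Enlarge the grid by zero terms until its side is a power of two. This multiplies the number of terms by at most $2^D$. Number the terms by repeated bisection, using the coordinate directions in turn. Every dyadic interval $I$ is then a box whose sides differ by a factor of at most two. A variable in $\partial I$ lies within a fixed distance of the boundary of the intersection of this box with the original grid. Thus $|\partial I|=O(|I|^{1-1/D})$, and the problem is $(1-1/D)$-separable for a suitable constant $K$.

\begin{corollary}\label{cor:tv}
Let $y$ be a square image with $N$ pixels and values in $[0,1]$, and let $\alpha>0$. With periodic or Neumann boundary conditions, an $\epsilon$-minimizer of \eqref{tv} can be computed with probability at least $1-p$ in
\[
N^{35/24+o(1)}\log^{O(1)}\frac{2+\alpha}{\epsilon p}
\]
operations. The same bound holds for the Rudin--Osher--Fatemi functional $\frac\alpha2\|u-y\|^2+\|\nabla u\|_{2,1}$. For that functional, it also suffices to find a point within Euclidean distance $\epsilon$ of the minimizer. For cubic images with $N$ voxels, these statements hold with $259/144$ in place of $35/24$.
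\end{corollary}
\begin{proof}
Truncating $u$ to $[0,1]$ increases neither $|u_i-y_i|$ nor the absolute value of any finite difference. We may therefore minimize over the unit cube. For \eqref{tv}, take
\[
f_i(u)=\frac{\alpha|u_i-y_i|+\|(\nabla u)_i\|}{\alpha+2}\in[0,1],
\]
and apply Theorem~\ref{thm:main} with accuracy $\epsilon/(\alpha+2)$.

The quadratic data term is treated in the same way. That functional is $\alpha$-strongly convex, so an objective gap of at most $\alpha\epsilon^2/2$ gives distance at most $\epsilon$.
\end{proof}

\subsubsection{Planar linear programs and flows}
Call \eqref{P} \emph{planar} if its terms are the vertices of a given planar graph of bounded degree, and terms that share a variable are at bounded distance in that graph. By Appendix B, such a problem can be made $1/2$-separable in $\Ot(N)$ operations. Theorem~\ref{thm:main} then applies with the exponent $35/24$.

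\begin{corollary}\label{cor:lp}
Consider a feasible linear program $\min\{(a,u)\mid Au\le v,\ u\in[0,1]^n\}$ whose data have absolute values at most $R\ge2$. Suppose that the row-column incidence graph of $A$ is planar, has bounded degree and has $N$ vertices. With probability at least $1-p$, one can find $u\in[0,1]^n$ with
\[
(a,u)\le\mathrm{OPT}+\epsilon,\qquad\|\max(Au-v,0)\|_1\le\epsilon
\]
in $N^{35/24+o(1)}\log^{O(1)}(R/(\epsilon p))$ operations.

The same bound holds for feasible minimum-cost flow problems with a fixed number of commodities on a planar network of bounded degree with $N$ vertices. Here costs, capacities and demands are bounded by $R$, and the output violates the conservation and capacity constraints by at most $\epsilon$ in total.
\end{corollary}
\begin{proof}
Put $\Lambda=(nR+1)/\epsilon$ and minimize $(a,u)+\Lambda\|\max(Au-v,0)\|_1$ over the cube. This function has one term for each row and each column. After the terms are shifted and divided by a common factor of size $(NR/\epsilon)^{O(1)}$, it is a planar instance of \eqref{P}.

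The minimum of the penalized function is at most $\mathrm{OPT}$. An $\epsilon$-minimizer therefore has $(a,u)\le\mathrm{OPT}+\epsilon$. Since $(a,\cdot)$ varies by at most $nR$ on the cube, its total violation is at most $(nR+\epsilon)/\Lambda\le\epsilon$.

For flows, divide the flow variables by $R$ and use the same penalty argument with one term for each vertex. This term contains the conservation penalties at the vertex, and the costs and capacity penalties of its outgoing arcs. Only adjacent vertices share variables.
\end{proof}

\section*{Conclusion}
Isotropic total variation denoising, and more generally local convex minimization on planar graphs of bounded degree, can be carried out to high accuracy with a randomized arithmetic cost of exponent $35/24<3/2$. The gain comes from letting the number of global Newton steps depend on the total size of the patch boundaries instead of the number of terms.

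The constants and logarithmic factors are large, and we do not propose the method as a practical solver. We have not analyzed its bit complexity. It remains open whether the planar exponent can be reduced to $\omega(1)/2$, the exponent of a single nested dissection with fast matrix multiplication.

\section*{Appendix}
\subsection*{A. The ingredients of Proposition~\ref{prop:sample}}
We record how the quoted statement follows from the literature. Polylogarithmic factors are omitted.

\smallskip\noindent
\textbf{Starting point.} By \cite{LSV}, $d^2$ approximate values of $U$ give a point $z_0$ with $U(z_0)\le\min U+1$. By convexity, $U\le\min U+2$ on the cube $z_0+R^{-1}([0,1]^d-z_0)$. We thus know a ball on which the density is within a constant factor of its maximum. The diameter of the support is at most $(dR)^{O(1)}$ times the radius of this ball.

\smallskip\noindent
\textbf{Rounding and sampling.} From these data, a log-concave distribution can be brought into nearly isotropic position with $d^4$ evaluations. After that, a sample costs $d^3$ evaluations, with polylogarithmic dependence on the inverse error in total variation distance. These bounds go back to Lov\'asz and Vempala \cite{LV06}. Kook and Vempala \cite{KV} improve the first one and obtain the second without a warm start, so the samples can be drawn independently. Each evaluation is accompanied by $O(d^2)$ operations.

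\smallskip\noindent
\textbf{Empirical moments.} The empirical mean and covariance of $O(d/\delta^2)$ independent samples form a $\delta$-estimate with probability at least $0.9$ \cite{ALPT}. To reach probability $1-p'$, repeat the procedure $O(\log(1/p'))$ times with accuracy $\delta/20$. Keep an output that agrees with more than half of the outputs to relative accuracy $\delta/4$.

\smallskip\noindent
\textbf{Approximate values.} The samplers are usually stated for exact values of $U$. They access $U$ through the steps of a random walk. One step can be simulated up to an error $\zeta$ in total variation distance from values of accuracy $(\zeta/(dR))^{O(1)}$; see \cite{BLNR} for hit-and-run with inexact values. If $\zeta$ is a small multiple of $p'$ divided by the number of steps, the exact and simulated runs can be coupled to agree except with probability $O(p')$.

\subsection*{B. Numbering the terms of a planar problem}
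The following argument is the balanced decomposition of Bhatt and Leighton \cite{BL}. Add isolated vertices until $N$ is a power of two, and let $\operatorname{cut}(I)$ be the number of edges leaving a vertex set $I$. Every variable in $\partial I$ occurs in a term at bounded distance from such an edge. Since the degree is bounded, $|\partial I|=O(\operatorname{cut}(I))$.

Let $I$ have $L\ge2$ vertices, where $L$ is a power of two. Apply the planar separator theorem \cite{LT} recursively to the subgraph on $I$, and list the vertices in the order of the recursion. Each split reduces the size by a constant factor, and a split of $L'$ vertices cuts $O(\sqrt{L'})$ edges. Summing a geometric series shows that each initial segment of the list has $O(\sqrt L)$ edges to the rest of $I$. The same then holds for each cyclic interval of the list.

Now slide a cyclic window of length $L/2$ along the list. The number of edges from the window to the complement of $I$ changes by $O(1)$ at each shift. After $L/2$ shifts the window has become its complement in $I$. Some window therefore receives $\frac12\operatorname{cut}(I)+O(1)$ of these edges, and so does its complement. For both halves $I'$ we obtain
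\[
\operatorname{cut}(I')\le\tfrac12\operatorname{cut}(I)+O(\sqrt L).
\]
Repeat this bisection, starting with all vertices, and number the terms accordingly. Since $1/2<1/\sqrt2$, induction gives $\operatorname{cut}(I)=O(\sqrt{|I|})$ for every dyadic interval. Planar separators can be found in linear time, so the construction takes $O(N\log^2N)$ operations.

\begin{thebibliography}{99}\small
\bibitem{AH} J. Abernethy and E. Hazan, Faster convex optimization: simulated annealing with an efficient universal barrier, ICML, 2016.
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. 23 (2010).
\bibitem{BdK} R. Badenbroek and E. de Klerk, Complexity analysis of a sampling-based interior point method for convex optimization, Math. Oper. Res. 47 (2022).
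\bibitem{BK} S. Bartels and A. Kaltenbach, A prox-based semi-smooth Newton method for TV-minimization, arXiv:2605.22728, 2026.
\bibitem{BLNR} A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, Escaping the local minima via simulated annealing: optimization of approximately convex functions, COLT, 2015.
\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001).
\bibitem{BL} S. N. Bhatt and F. T. Leighton, A framework for solving VLSI graph layout problems, J. Comput. System Sci. 28 (1984).
\bibitem{BE} S. Bubeck and R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. 44 (2019).
\bibitem{CD} A. Chambolle and J. Darbon, On total variation minimization and surface evolution using parametric maximum flows, Int. J. Comput. Vis. 84 (2009).
\bibitem{CMMP} H. H. Chin, A. M\k{a}dry, G. L. Miller and R. Peng, Runtime guarantees for regression problems, ITCS, 2013; arXiv:1110.1358.
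\bibitem{CLS} M. B. Cohen, Y. T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, J. ACM 68 (2021).
\bibitem{DGLSY} S. Dong, G. Goranci, L. Li, S. Sachdeva and G. Ye, Fast algorithms for separable linear programs, SODA, 2024.
\bibitem{DJLPY} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, NeurIPS, 2022.
\bibitem{DLY} S. Dong, Y. T. Lee and G. Ye, A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path, STOC, 2021.
\bibitem{For} M. Fortin, Minimization of some non-differentiable functionals by the augmented Lagrangian method of Hestenes and Powell, Appl. Math. Optim. 2 (1975).
\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang, Optimal concentration of information content for log-concave densities, in High Dimensional Probability VII, Birkh\"auser, 2016.
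\bibitem{GY} D. Goldfarb and W. Yin, Second-order cone programming methods for total variation-based image restoration, SIAM J. Sci. Comput. 27 (2005).
\bibitem{KV} Y. Kook and S. S. Vempala, Sampling and integration of logconcave functions by algorithmic diffusion, STOC, 2025.
\bibitem{KZ} R. Kyng and P. Zhang, Hardness results for structured linear systems, FOCS, 2017; arXiv:1705.02944.
\bibitem{LG12} F. Le Gall, Faster algorithms for rectangular matrix multiplication, FOCS, 2012.
\bibitem{LG14} F. Le Gall, Powers of tensors and fast matrix multiplication, ISSAC, 2014.
\bibitem{LSV} Y. T. Lee, A. Sidford and S. S. Vempala, Efficient convex optimization with membership oracles, COLT, 2018.
\bibitem{LSZ} Y. T. Lee, Z. Song and Q. Zhang, Solving empirical risk minimization in the current matrix multiplication time, COLT, 2019.
\bibitem{LRT} R. J. Lipton, D. J. Rose and R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979).
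\bibitem{LT} R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979).
\bibitem{LR} G. Lotti and F. Romani, On the asymptotic complexity of rectangular matrix multiplication, Theoret. Comput. Sci. 23 (1983).
\bibitem{LV06} L. Lov\'asz and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, FOCS, 2006.
\bibitem{LV07} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007).
\bibitem{NS} I. Necoara and J. A. K. Suykens, Interior-point Lagrangian decomposition method for separable convex optimization, J. Optim. Theory Appl. 143 (2009).
\bibitem{NN} Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.
\bibitem{Tak} T. Takeuchi, The proximal method of multipliers for a class of nonsmooth convex optimization, arXiv preprint, 2020.
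\end{thebibliography}

\end{document}
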